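# The Minimax Number of Masked Outliers in High-Dimensional Normal Samples

Claude

*Autonomous unpublished manuscript*

We ask how many outliers remain masked when the best possible identification rule is used. The sample consists of $n$ observations from an unknown $p$-variate normal distribution and $k=N-n$ points in its $\alpha_N$ outlier region, which may depend on the regular observations. We assume $\limsup k/N<1/2$, $p=o(N)$, and $N\log N=o(p^2)$. If $\rho=p^{3/2}/(2N\sqrt{\log N})$ tends to zero, put
$$\kappa=\frac{p^3}{4n\left(\sqrt{\log N}-\sqrt{2\log(1/\rho)}\right)^2}.$$
Among rules that falsely identify $O(\kappa)$ regular observations, the minimax number of masked outliers is then asymptotically $\min(k,\kappa)$. If $k/N\to\varepsilon>0$, the contamination can be made undetectable when the limit of $\rho$ exceeds $\sqrt\varepsilon-\varepsilon$, and it can be detected when the limit is smaller. The lower bounds hold for all rules. One affine equivariant simultaneous identifier, defined by exhaustive search, attains both. It masks only $N^{o(1)}$ outliers if these are independent of the regular observations.

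KEY WORDS: High dimension; Masking; Minimax theory; Outlier identification; Random matrices; Swamping.

## 1. INTRODUCTION

Davies and Gather (1993) defined outliers by their position relative to a model distribution. In their setting, a sample contains regular normal observations and a minority of points placed arbitrarily in an outlier region. The task is to find the latter. Becker and Gather (1999) studied this task for multivariate data. They showed that identifiers built from high-breakdown estimators cannot be made to overlook arbitrarily distant outliers.

That result does not say how many of the outliers in a sample are actually found. If the dimension is large, even ideally robust estimators may find none.

*Example 1.* Take $n>N/2$ regular observations from $\mathrm N(0,I_p)$, where $p=o(N)$ and $N\log N=o(p^2)$. The usual outlier region for sample size $N$ is $\{|x|^2>p+\Delta\}$, with $\Delta\sim2\sqrt{p\log N}$. Suppose we are given the mean $\bar x$ and the covariance matrix $S$ of the regular observations alone. With probability tending to 1, the largest eigenvalue of $S$ exceeds $1+\sqrt{p/n}$. Let $v$ be a corresponding unit eigenvector with $v^T\bar x\ge0$, and put all other observations at $\bar x+\sqrt{p+2\Delta}\,v$. These points are outliers. Yet their estimated squared Mahalanobis distance is at most
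$$\frac{p+2\Delta}{1+\sqrt{p/n}}<p-1$$
for large $N$, which is less than the average over the regular observations.

A different rule would notice that these outliers form a cluster. We therefore ask how much masking is unavoidable for every rule. We answer this, with asymptotically exact constants, in the range of dimensions of Example 1.

Earlier work addresses related questions. Becker and Gather (2001) compared the largest nonidentifiable outliers of particular rules by simulation. Riani, Atkinson, and Cerioli (2009) and Cerioli (2010) constructed accurately calibrated rules. Optimal rates for robust estimation of the normal parameters are known (Chen, Gao, and Ren 2018; Minasyan and Zhivotovskiy 2023), but Example 1 shows that good estimators do not settle the identification problem. Carpentier, Delattre, Roquain, and Verzelen (2021) and Roquain and Verzelen (2022) studied when outliers can be selected as well as if the null distribution were known. Their observations are univariate and independent.

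The closest work in method is that of Narayanan (2022) and Canonne, Hopkins, Li, Liu, and Narayanan (2023), on testing a normal mean with known covariance. There, contamination can be aligned with the sampling error of the mean, and the test is based on a subsample all of whose parts look clean. We use both ideas, with the covariance matrix in place of the mean. The main new step is an exact coupling that moves every one of many normal-looking points into the outlier region (Lemma A.5). We know of no earlier determination, even in order of magnitude, of the minimax number of masked outliers in this setting.

Section 2 specifies the model and an identifier. Section 3 gives the limits that apply to all rules and shows that this identifier attains them. All proofs are collected in the Appendix.

## 2. THE MODEL AND A SIMULTANEOUS IDENTIFIER

The $\delta$ *outlier region* of $\mathrm N(\mu,\Sigma)$, with $\Sigma$ positive definite, is
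$$\mathrm{out}(\delta,\mu,\Sigma)=\{x:(x-\mu)^T\Sigma^{-1}(x-\mu)>\chi^2_{p;1-\delta}\}.$$
Fix $\alpha\in(0,1)$. The standard choice of $\delta$ is $\alpha_N=1-(1-\alpha)^{1/N}$.

We call a random sample $X_1,\dots,X_N$ *admissible* if, for some $(\mu,\Sigma)$ and some fixed set of $n=N-k$ indices, the observations with these indices are iid $\mathrm N(\mu,\Sigma)$ and the other $k$ lie in $\mathrm{out}(\delta,\mu,\Sigma)$. We call the former *regular* and the latter *the outliers*. As in the definition of the masking point by Becker and Gather (1999), the outliers may be chosen with knowledge of the regular observations.

A *rule* selects a set of observations, which it is said to identify. We write $\mathrm{mask}$ for the number of outliers not identified, and $\mathrm{swamp}$ for the number of regular observations identified. A rule is *normalized* if, for every iid normal sample, it identifies nothing with probability at least $1-\alpha$. It is a *simultaneous identifier* if it identifies the observations outside an open ellipsoid computed from the data. In our lower bounds, rules may be randomized, need not be equivariant, and may depend on $k$ and $\delta$.

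Throughout, $N\to\infty$, the numbers $p$, $k\ge1$, and $\delta$ depend on $N$, and
$$\frac pN\to0,\qquad \frac{N\log(1/\delta)}{p^2}\to0,\qquad \delta\le\alpha_N,\qquad \limsup\frac kN<\frac12. \tag{1}$$
The third condition says that each of the $k$ points is an $\alpha_N$ outlier. With known parameters, one could then classify the whole sample correctly with probability at least $1-\alpha$.

By (1), $\log N-O(1)\le\log(1/\delta)=o(p)$. Moderate deviations for the $\chi^2$ distribution therefore give
$$\Delta:=\chi^2_{p;1-\delta}-p\sim2\sqrt{p\log(1/\delta)} .$$
The difficulty of the problem is governed by
$$\rho:=\frac{p^{3/2}}{2N\sqrt{\log(1/\delta)}}\sim\frac{p^2}{N\Delta}.$$

We now define the identifier. Let $A$ and $J$ be disjoint index sets of sizes $m\ge p+1$ and $j\ge1$. Let $\bar x_A$ and $S_A$ be the sample mean and covariance of the observations in $A$, and put
$$F(A,J)=S_A^{-1/2}\Big\{\frac1j\sum_{i\in J}(X_i-\bar x_A)(X_i-\bar x_A)^T\Big\}S_A^{-1/2}.$$
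The eigenvalues of this matrix are affine invariant. Write $\|\cdot\|_F$ for the Frobenius norm. Let $a(m,j)$ and $b(m,j)$ be the $1-\beta$ quantiles of $\operatorname{tr}F$ and $\|F-I\|_F$ for iid normal observations, where
$$\beta=\alpha\Big/\Big\{2N^2\binom{m+j}{j}\Big\}.$$
An index set $H$ *passes* if every partition $H=A\cup J$ of this kind has $S_A$ nonsingular and
$$\operatorname{tr}F(A,J)\le a(m,j),\qquad \|F(A,J)-I\|_F\le b(m,j). \tag{2}$$
The first condition limits the average distance of each group of observations. The second limits its concentration in particular directions. By Bonferroni's inequality, an iid normal sample of size at most $N$ passes with probability at least $1-\alpha/N$.

**Definition.** Among the open ellipsoids whose set of covered observations passes, choose one that covers the most observations. The identifier $\mathrm{OR}^*$ is its complement.

To make the choice definite, use the coordinates in which the first $p+1$ affinely independent observations are $0,e_1,\dots,e_p$. Consider only ellipsoids with rational parameters, and take the first optimal one in a fixed enumeration. Then $\mathrm{OR}^*$ is a normalized, affine equivariant simultaneous identifier. It uses neither $k$ nor $\delta$. Bonferroni tests over all groups of observations go back at least to Wilks (1963). The search for a large well-behaved subset also underlies the resilience method of Steinhardt, Charikar, and Valiant (2018).

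## 3. THE LIMITS OF PROTECTION AGAINST MASKING

The strongest form of masking occurs when a contaminated sample cannot be distinguished from a clean one.

**Theorem 1.** Assume (1), $k/N\to\varepsilon\in(0,1/2)$, and $\rho\to\rho_0\in[0,\infty]$.

(a) If $\rho_0>\sqrt\varepsilon-\varepsilon$, then for every normalized rule there are admissible samples in which it identifies nothing with probability at least $1-\alpha-o(1)$.

(b) If $\rho_0<\sqrt\varepsilon-\varepsilon$, then $\mathrm{OR}^*$ identifies at least one observation with probability tending to 1, uniformly over admissible samples.

Part (a) applies to every level $\alpha$ test of multivariate normality. Since $\sqrt\varepsilon-\varepsilon\le1/4$, any fixed proportion of outliers below one half can be hidden completely when $\rho_0>1/4$.

Noticing the contamination is less than locating it. Our main result counts the outliers that cannot be located.

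**Theorem 2.** Assume (1) and $\rho\to0$, and put
$$\kappa=\frac{p^3}{4n\left(\sqrt{\log(1/\delta)}-\sqrt{2\log(1/\rho)}\right)^2}.$$
Let $\eta\in(0,1)$ and $K>0$ be fixed.

(a) For every rule there are admissible samples for which, with probability tending to 1,
$$\mathrm{mask}\ge(1-\eta)\min(k,\kappa)\quad\text{or}\quad \mathrm{swamp}>K\kappa .$$

(b) For $\mathrm{OR}^*$, with probability tending to 1 uniformly over admissible samples,
$$\mathrm{mask}\le(1+\eta)\min(k,\kappa)\quad\text{and}\quad\mathrm{swamp}\le(1+\eta)\kappa .$$

Thus, among rules that swamp $O(\kappa)$ observations, nothing is lost to first order by requiring an affine equivariant simultaneous identifier. Stepwise procedures cannot mask fewer outliers in the worst case.

The formula has a simple interpretation. Up to an error $o(\Delta)$, the number $\kappa$ solves
$$\chi^2_{p;1-\delta}=\chi^2_{p;1-\kappa/N}+\frac{p^2}{\sqrt{n\kappa}}. \tag{3}$$
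The first term on the right is the apparent squared distance up to which $\kappa$ outliers are outnumbered by similar regular observations. The second is the product of two sampling errors in the Frobenius norm. One is the error $p/\sqrt n$ of the regular covariance matrix. The other is the error $p/\sqrt\kappa$ that any $\kappa$ clean observations would show. When the two errors are aligned, true distances exceed apparent distances by their product.

**Corollary 1.** Assume (1), $\delta=\alpha_N$, and $k/N\to\varepsilon\in(0,1/2)$. A rule with $(\mathrm{mask}+\mathrm{swamp})/N\to0$ in probability, uniformly over admissible samples, exists if and only if
$$N\sqrt{\log N}\big/p^{3/2}\to\infty .$$

The alignment in (3) requires the outliers to depend on the regular observations. In the usual slippage and mixture models they do not, and this changes the answer.

**Theorem 3.** Assume (1), and let $\eta>0$ be fixed. Uniformly over admissible samples in which the collection of outliers is independent of the regular sample, $\mathrm{OR}^*$ satisfies $\mathrm{mask}+\mathrm{swamp}\le N^\eta$ with probability tending to 1.

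*Example 2 (Continuing Example 1).* Let $N\sim p^a$ with $1<a<2$, let $\delta=\alpha_N$, and let $k/N\to\varepsilon\in(0,1/2)$. Throughout this range, distances based on the ideal estimators of Example 1 can miss all outliers.

For $a<3/2$, the same is true of every normalized rule, by Theorem 1. For $a>3/2$, the minimax number of masked outliers in Theorem 2 is asymptotically
$$\frac{p^{3-a}}{4(1-\varepsilon)\left(\sqrt a-\sqrt{2a-3}\right)^2\log p}.$$
For independent outliers, $\mathrm{OR}^*$ makes only $N^{o(1)}$ errors at every $a\in(1,2)$. Simulations with independently generated outliers can therefore understate worst-case masking by a power of the sample size.

These results have limits. They are asymptotic and confined to the range (1). Theorem 2 determines the minimax value of the sum $\mathrm{mask}+\mathrm{swamp}$ only within a factor of 2 when $k\ge\kappa$. Finally, $\mathrm{OR}^*$ shows what is statistically attainable, and we do not claim that it can be computed in polynomial time.

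## APPENDIX: PROOFS

We assume (1) throughout. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the operator norm. The abbreviation "whp" means with probability tending to 1. We often use $\sqrt p=o(\Delta)$, $\Delta=o(p)$, and $N\log N=o(p^2)$, together with four standard facts.

**(F1)** A $1$-Lipschitz function of a standard normal vector is within $\sqrt{2t}$ of its mean with probability at least $1-2e^{-t}$. The same holds for its median (Boucheron, Lugosi, and Massart 2013). An $s\times q$ standard normal matrix, $s\ge q$, has all singular values within $\sqrt q+\sqrt{2t}$ of $\sqrt s$ with probability at least $1-2e^{-t}$ (Davidson and Szarek 2001).

**(F2)** For standard normal $g$ and positive semidefinite $B$, each of the inequalities
$$-2\|B\|_F\sqrt t\le g^TBg-\operatorname{tr}B\le2\|B\|_F\sqrt t+2\|B\|t$$
holds with probability at least $1-e^{-t}$ (Laurent and Massart 2000, Lemma 1).

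**(F3)** Call a random symmetric matrix $B$ of growing dimension *semicircular at scale* $\theta$ if $\|B\|\le C\theta$ whp and the eigenvalue distribution of $B/\theta$ converges in probability to the semicircle law of variance 1. Let $W$ have the standard Wishart distribution $W_q(\nu)$, with $q\to\infty$ and $q/\nu\to0$. Then $W/\nu-I$ is semicircular at scale $\sqrt{q/\nu}$ (Bai and Yin 1988), with $C=3$ by (F1). The difference of two independent, orthogonally invariant matrices that are semicircular at scales $\theta_1,\theta_2$ is semicircular at scale $(\theta_1^2+\theta_2^2)^{1/2}$. This is the free addition theorem (Pastur and Vasilchuk 2000), applied along subsequences on which $\theta_1/\theta_2$ converges in $[0,\infty]$.

**(F4)** Write $W\sim W_p(\nu)$ as $LL^T$, with $L$ its lower triangular Cholesky factor, and partition $L$ according to $p=p_1+p_2$. Then $L_{11},L_{21},L_{22}$ are independent, $L_{11}L_{11}^T\sim W_{p_1}(\nu)$, $L_{22}L_{22}^T\sim W_{p_2}(\nu-p_1)$, and $L_{21}$ has iid standard normal entries (Bartlett's decomposition; Muirhead 1982, sec. 3.2).

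### Bounds for the Identifier

Fix $c_0>0$ with $N-2k\ge2c_0N$ for large $N$. The estimates in this subsection are uniform in $c_0N\le m\le N$ and in $j$.

**Lemma A.1.** Let $\bar x$ and $S$ be the mean and covariance of $m$ iid $\mathrm N(0,I)$ vectors, and let $M=S^{-1}$. There is a number $u_m$ with
$$-C\sqrt p\le pu_m-p\le(1+o(1))p^2/m+C\sqrt p$$
such that, with probability at least $1-e^{-3N}$,
$$\begin{gathered}|\bar x|,\ \|S\|,\ \|M\|\le C,\qquad |\operatorname{tr}S-p|,\ |\operatorname{tr}M-pu_m|\le C\sqrt p,\\ \|S-I\|_F,\ \|M-I\|_F\le(1+o(1))\,p/\sqrt m .\end{gathered} \tag{A.1}$$
Moreover, for every fixed symmetric $V$ and $t>0$,
$$P\big\{\text{(A.1) holds and }\operatorname{tr}(MV)<u_m\operatorname{tr}V-C\|V\|_F\sqrt{t/N}\big\}\le2e^{-t}. \tag{A.2}$$

*Proof.* Write $S=G^TG/(m-1)$, with $G$ an $(m-1)\times p$ standard normal matrix. By (F1) and (F2) with $t=4N$, the bounds on $|\bar x|$, $\|S\|$, and $\operatorname{tr}S$ fail with probability $O(e^{-4N})$.

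For a unit vector $v$, we have $P(|Gv|\le2c\sqrt N)\le(Cc)^{m-1}$. Take a union bound over a $(c/C)$-net of the sphere with at most $(3C/c)^p$ points. Since $p=o(N)$, a small fixed $c$ shows that the smallest singular value of $G$ is at least $c\sqrt N$, except with probability $O(e^{-4N})$. The spectrum of $S$ then lies in a fixed compact interval in $(0,\infty)$, which we take to contain 1 in its interior.

Let $\tilde S$ be $S$ with its eigenvalues clipped to this interval, and put $\tilde M=\tilde S^{-1}$. Both are $C/\sqrt N$-Lipschitz functions of $G$ in the Frobenius norm. Indeed, each is a diagonal block of an even Lipschitz function of
$$(m-1)^{-1/2}\begin{pmatrix}0&G\\G^T&0\end{pmatrix},$$
and a real Lipschitz function acts on symmetric matrices with the same Lipschitz constant in this norm. Orthogonal invariance gives $E\tilde M=u_mI$ for some $u_m$. Now (F1) gives (A.2) and the bound on $\operatorname{tr}M$.

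Also by (F1), $\|\tilde S-I\|_F$ and $\|\tilde M-I\|_F$ are within $C=o(p/\sqrt m)$ of their means and medians, except with probability $O(e^{-4N})$. The bound for $S$ follows from
$$E\|\tilde S-I\|_F^2\le E\|S-I\|_F^2=p(p+1)/(m-1).$$
Since $\|M-I\|_F\le\|M\|\,\|S-I\|_F$ and $\|M\|\to1$ in probability, the median of $\|\tilde M-I\|_F$ is at most $(1+o(1))p/\sqrt m$. This gives the bound for $M$. Finally, on (A.1),
$$0\le\operatorname{tr}M+\operatorname{tr}S-2p=\operatorname{tr}\{(S-I)(I-M)\}\le(1+o(1))p^2/m,$$
which gives the bounds on $u_m$. ∎

For a pair $(A,J)$, let $\bar x,S,M$ refer to $A$, and write
$$V=\frac1j\sum_{i\in J}(X_i-\bar x)(X_i-\bar x)^T,\qquad V_0=\frac1j\sum_{i\in J}X_iX_i^T .$$
Thus $F=M^{1/2}VM^{1/2}$. If $A$ satisfies (A.1), then
$$\operatorname{rank}(V-V_0)\le2,\qquad\|V-V_0\|\le C(1+|\bar x_J|). \tag{A.3}$$

**Lemma A.2.** For $\log N\le j\le N-m$,
$$a(m,j)\le pu_m+2\sqrt{p\log(N/j)}+o(\Delta),\qquad b(m,j)\le(1+o(1))\,p\sqrt{1/j+1/m}.$$

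*Proof.* Take all observations standard normal and put $t=\log(10/\beta)$. Then $t\le CN$, $t/j\le\log(N/j)+C$, and $e^{-3N}=o(\beta)$. Condition on observations in $A$ that satisfy (A.1).

Except with probability $2e^{-t}$, we have $|\bar x_J|\le(\sqrt p+\sqrt{2t})/\sqrt j$. By (A.3), replacing $F$ by $F_0=M^{1/2}V_0M^{1/2}$ then changes the trace by $O(\sqrt p)$ and the Frobenius norm by $o(p/\sqrt j)$.

By (F2), except with probability $e^{-t}$,
$$\operatorname{tr}F_0\le\operatorname{tr}M+2\|M\|_F\sqrt{t/j}+Ct/j .$$
Since $\|M\|_F=(1+o(1))\sqrt p$, this gives the bound on $a$.

Next regard $\varphi=\|F_0-I\|_F$ as a function of the $j\times p$ data matrix $G$ of $J$. A direct calculation gives
$$E\varphi^2=\|M-I\|_F^2+\{(\operatorname{tr}M)^2+\|M\|_F^2\}/j\le(1+o(1))\,p^2(1/j+1/m).$$
On the set $\|G\|\le C\sqrt N$, whose complement has probability at most $e^{-3N}$, the function $\varphi$ is $C\sqrt N/j$-Lipschitz. Apply (F1) to a Lipschitz extension. Except with probability $2e^{-t}+e^{-3N}$, the value of $\varphi$ lies in a fixed interval of length
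$$C\sqrt{Nt}/j\le C\sqrt{N\log N/j}=o(p/\sqrt j).$$
By Markov's inequality, the left endpoint of this interval is at most $(1+o(1))E\varphi$. The exceptional probabilities add up to less than $\beta$, which proves the bound on $b$. ∎

Put
$$\Gamma(m,j)=\frac{p^2}m\Big(1+\sqrt{1+m/j}\Big).$$
For an admissible sample, let $A$ and $J$ be the sets of regular observations and of outliers that $\mathrm{OR}^*$ does not identify. Thus $j=\mathrm{mask}$ and $n-m=\mathrm{swamp}$. By equivariance, we may take $(\mu,\Sigma)=(0,I)$.

**Lemma A.3.** The following statements hold whp, uniformly over admissible samples. We have $n-m\le j+\log N$ and $m\ge c_0N$, and $A$ satisfies (A.1). If $j\ge\log N$, then $\|V-V_0\|\le C\sqrt p$ and
$$(1-o(1))\Delta\le2\sqrt{p\log(N/j)}+(1+o(1))\Gamma(m,j). \tag{A.4}$$

*Proof.* Let $H_0$ index the regular observations that are not in the outlier region. The expected value of $n-|H_0|$ is at most $N\alpha_N=O(1)$. Given $H_0$, its observations are iid normal, conditioned on an event of probability at least $1-\alpha$. Hence $H_0$ fails to pass with probability at most $\alpha/\{N(1-\alpha)\}$.

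Almost surely, the true ellipsoid strictly separates $H_0$ from the other observations, and so does a nearby rational ellipsoid. Therefore $m+j\ge|H_0|\ge n-\log N$ whp, and in particular $m\ge c_0N$. A union bound over at most $2^N$ sets shows that whp all regular subsets of size at least $c_0N$ satisfy (A.1).

Suppose $j\ge\log N$. By (2) and Lemma A.2,
$$|\bar x_J-\bar x|^2\le\operatorname{tr}V\le C\operatorname{tr}F\le Cp.$$
So $\|V-V_0\|\le C\sqrt p$ by (A.3). Every member of $J$ is an outlier, and hence
$$p+\Delta-C\sqrt p\le\operatorname{tr}V=\operatorname{tr}(FS)=\operatorname{tr}F+\operatorname{tr}(S-I)+\operatorname{tr}\{(F-I)(S-I)\}.$$
The right side is at most $a(m,j)+C\sqrt p+(1+o(1))\,b(m,j)\,p/\sqrt m$. Lemmas A.1 and A.2 now give (A.4). ∎

### Construction of Hidden Outliers

The next lemma measures the gain from aligning two sampling errors.

**Lemma A.4.** Let $q\to\infty$, $q=o(s)$, and $q=o(\nu)$. Let $g_1,\dots,g_s\sim\mathrm N(0,I_q)$, a Cholesky factor $L$ with $LL^T\sim W_q(\nu)$, and $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_q>0)$ be independent. Suppose that $\Lambda-I$ is semicircular at a scale $\theta\to0$ and that $\operatorname{tr}\Lambda=q+O_P(1)$.

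Put $y_i=\sqrt\nu L^{-1}g_i$. Let $\Theta$ be an orthogonal matrix of eigenvectors of $F=s^{-1}\sum y_iy_i^T$, chosen as a function of $F$ and ordered by decreasing eigenvalues. Put $v_i=y_i^T\Theta\Lambda\Theta^Ty_i$. Then there are a random variable
$$w=q+(1+o_P(1))\Big\{\frac{q^2}\nu+\theta q^{3/2}\sqrt{\frac1s+\frac1\nu}\Big\}+O_P(1)$$
and an event $\mathcal E$ that holds whp, such that for all $i$ and $1\le t\le q$,
$$P\big(\mathcal E,\ v_i<w-12\sqrt{qt}\big)\le2e^{-t}.$$

*Proof.* Let $f_1\ge\dots\ge f_q$ be the eigenvalues of $F$, and put $w=\sum f_l\lambda_l$. Write $S=LL^T/\nu$ and $S'=s^{-1}\sum g_ig_i^T$. The matrix $F-I$ has the spectrum of $S^{-1/2}(S'-S)S^{-1/2}$, and $\|S^{-1/2}-I\|=o_P(1)$. By (F3), $F-I$ is therefore semicircular at scale $\theta'=\sqrt{q/s+q/\nu}$.

The sequences $(f_l-1)/\theta'$ and $(\lambda_l-1)/\theta$ are decreasing and whp bounded. They have the same limiting distribution, with second moment 1. Convergence of their quantile functions gives
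$$\sum(f_l-1)(\lambda_l-1)=(1+o_P(1))\,q\theta\theta'.$$
Given $S$, the variable $\operatorname{tr}F$ has variance $2\|S^{-1}\|_F^2/s=o_P(1)$ and mean
$$\operatorname{tr}S^{-1}=2q-\operatorname{tr}S+\operatorname{tr}\{S^{-1}(S-I)^2\}=q+O_P(1)+(1+o_P(1))q^2/\nu .$$
Since $w=\operatorname{tr}F+\operatorname{tr}\Lambda-q+\sum(f_l-1)(\lambda_l-1)$, the expansion of $w$ follows.

The matrix with rows $y_i^T$ can be written as $\sqrt s\,U\operatorname{diag}(\sqrt{f_l})\Theta^T$, where $U^TU=I_q$. Its law is invariant under left multiplication by orthogonal matrices. Thus $U$ is uniform and independent of $(F,\Lambda)$. Given $(F,\Lambda)$, the variable $v_i$ consequently has the law of
$$\frac{\sum_{l\le q}f_l\lambda_l\gamma_l^2}{|\gamma|^2/s},\qquad\gamma\sim\mathrm N(0,I_s).$$
Let $\mathcal E=\{\max f_l\lambda_l\le2\}$. On this event, (F2) shows that the numerator is at least $w-4\sqrt{qt}$ and the denominator at most $1+4\sqrt{t/q}$, except with probability $2e^{-t}$. As $w\le2q$ on $\mathcal E$, the claim follows. ∎

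A single alignment is not enough. The bound on the smallest $v_i$ loses a term of order $\sqrt{p\log N}$, which can be as large as the gain. We therefore reserve a small fraction of the coordinates for a second alignment, applied only to the points that fall behind.

**Lemma A.5.** Suppose that $p=o(j)$, $j\le N$, $\Gamma:=\Gamma(n,j)\ge c\sqrt{p\log N}$, and $1\le\sigma^2\le2$. Put $n'=n+p+1$. Let $Z_1,\dots,Z_{n'}\sim\mathrm N(0,I)$ and $Y_1,\dots,Y_j\sim\mathrm N(0,\sigma^2I)$ be independent. There is a random invertible affine map $T$ such that $T(Z_1),\dots,T(Z_{n'})$ are exactly iid $\mathrm N(0,I)$ and
$$\min_i|T(Y_i)|^2\ge\sigma^2p+(1-o_P(1))\Gamma .$$

*Proof. Step 1: The map.* Put $\nu=n'-1$, and let $L$ be the Cholesky factor of $\sum(Z_i-\bar Z)(Z_i-\bar Z)^T$. Let $U$ have rows $\{L^{-1}(Z_i-\bar Z)\}^T$. It is uniform among the matrices with orthonormal columns orthogonal to $(1,\dots,1)^T$, and it is independent of $(\bar Z,L)$.

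Independently draw $\xi\sim\mathrm N(0,I/n')$, a uniform orthogonal matrix $\Omega$, and the ordered eigenvalues of a $W_p(\nu)/\nu$ matrix. Fix an integer $d\ge2$. Put every $d$th eigenvalue into a diagonal matrix $\Lambda_2$ of size $p_2=\lfloor p/d\rfloor$, and put the other $p_1$ into $\Lambda_1$, both in decreasing order. By (F3) and the interlacing of the two sequences, each $\Lambda_r-I$ is semicircular at scale $\sqrt{p/\nu}$, and $\operatorname{tr}\Lambda_r=p_r+O_P(1)$.

Let $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$. Below we choose an orthogonal matrix $\Theta=\operatorname{diag}(\Theta_1,\Theta_2)$ as a function of $(\Lambda,L,Y_1,\dots,Y_j)$. Define
$$T(z)=\xi+D(z-\bar Z),\qquad D=\sqrt\nu\,\Omega\Lambda^{1/2}\Theta^TL^{-1}.$$
The matrix with rows $\{T(Z_i)-\xi\}^T$ is $(U\Theta)(\nu\Lambda)^{1/2}\Omega^T$. Whatever the choice of $\Theta$, the matrix $U\Theta$ is uniform and independent of $(\Lambda,\Omega,\xi)$. The three factors thus have the joint law of the singular value decomposition of a centered standard normal sample. Hence the $T(Z_i)$ are iid $\mathrm N(0,I)$.

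Split $g_i=Y_i/\sigma$ into blocks $g_{i1},g_{i2}$ of sizes $p_1,p_2$. Then
$$|Dg_i|^2=v_i+(g_{i2}-h_i)^TB(g_{i2}-h_i), \tag{A.5}$$
where
$$v_i=\nu\,|\Lambda_1^{1/2}\Theta_1^TL_{11}^{-1}g_{i1}|^2,\qquad h_i=L_{21}L_{11}^{-1}g_{i1},\qquad B=\nu L_{22}^{-T}\Theta_2\Lambda_2\Theta_2^TL_{22}^{-1}.$$

*Step 2: The first block.* Choose $\Theta_1$ by applying Lemma A.4 to $(g_{i1})_{i\le j}$, $L_{11}$, and $\Lambda_1$. Here $w\ge p_1+(1-1/d)^2\Gamma-o_P(\Gamma)$. Taking $t=2\log N$ shows that whp
$$v_i\ge p_1-C\sqrt{p\log N}\quad\text{for all }i. \tag{A.6}$$
Now let $t\to\infty$ slowly and use $\Gamma/\sqrt p\to\infty$. This shows that only $o_P(j)$ indices violate
$$v_i\ge p_1+(1-2/d)\Gamma. \tag{A.7}$$
Choose a nonrandom integer $s$, with $p=o(s)$ and $s=o(j)$, that whp exceeds the number of violations. Let $J_2$ consist of the $s$ indices with the smallest $v_i$. By (F4), $J_2$ is independent of $L_{21}$, $L_{22}$, and the $g_{i2}$.

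*Step 3: The second block.* Choose $\Theta_2$ by applying Lemma A.4 to $(g_{i2})_{i\in J_2}$, $L_{22}$, and $\Lambda_2$, with $\nu-p_1$ degrees of freedom. We have $\Gamma\le Cp^2/\sqrt{\nu j}=o(p^2/\sqrt{\nu s})$. Taking $t=2\log N$ therefore gives
$$\min_{i\in J_2}\,(g_{i2}^TBg_{i2}-p_2)/\Gamma\to\infty\quad\text{in probability}. \tag{A.8}$$

For the other indices, put $M_2=(\nu-p_1)L_{22}^{-1}L_{22}^{-T}$. By (F3), whp $\|B\|\le2$, and both $\|M_2-I\|$ and $\|\Lambda_2-I\|$ are at most $3\sqrt{p/\nu}$. Also $\operatorname{tr}M_2\ge2p_2-\operatorname{tr}M_2^{-1}=p_2-O_P(1)$. Thus whp
$$\operatorname{tr}B\ge\operatorname{tr}(\Theta_2\Lambda_2\Theta_2^TM_2)\ge p_2-O_P(1)-9p_2p/\nu\ge p_2-10\Gamma/d .$$
Given $J_2$, the vectors $g_{i2}$ with $i\notin J_2$ are independent of $B$. By (F2), whp
$$g_{i2}^TBg_{i2}\ge\operatorname{tr}B-C\sqrt{p\log N/d}\ge p_2-C\Gamma/\sqrt d\quad\text{for all }i\notin J_2, \tag{A.9}$$
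with $C$ independent of $d$.

*Step 4: The remaining terms.* Neither $\Theta_1$ nor $\Theta_2$ depends on $L_{21}$. Given $\Lambda,L_{11},L_{22}$, and all $g_i$, the variable $h_i^TBg_{i2}$ is centered normal with variance $|L_{11}^{-1}g_{i1}|^2|Bg_{i2}|^2$. Whp these variances are all at most $Cp^2/\nu$. Hence
$$\max_i|h_i^TBg_{i2}|=O_P\big(p\sqrt{\log N/\nu}\big)=o_P(\Gamma).$$
The term $h_i^TBh_i$ in (A.5) is nonnegative. Use (A.6) and (A.8) for $i\in J_2$, and (A.7) and (A.9) otherwise. This gives, whp,
$$\min_i|Dg_i|^2\ge p+(1-C/\sqrt d)\Gamma .$$
Finally, $T(Y_i)=\sigma Dg_i+\xi-D\bar Z$, where $|\xi-D\bar Z|=O_P(\sqrt{p/\nu})$. As $\Gamma=o(p)$, this shift lowers the bound on the squared norm by $O_P(p/\sqrt\nu)=o_P(\Gamma)$. Letting $d\to\infty$ sufficiently slowly completes the proof. ∎

**The test sample.** Take the variables of Lemma A.5 and an integer $1\le j'\le\min(j,k)$. Suppose that, for some fixed $\tau>0$ and all large $N$,
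$$(\sigma^2-1)p+\Gamma(n,j)\ge(1+\tau)\Delta. \tag{A.10}$$
Let $\Phi$ be the affine map sending $Z_{n+1},\dots,Z_{n'}$ to $0,e_1,\dots,e_p$. The test sample consists of
$$\Phi(Z_1),\dots,\Phi(Z_n),\qquad\Phi(Y_1),\dots,\Phi(Y_{j'}),$$
and $k-j'$ copies of a nonrandom point $x_0$, in uniformly random order.

Condition on the order and on $T(Z_{n+1}),\dots,T(Z_{n'})$. This fixes the map $\Phi\circ T^{-1}$. By Lemma A.5, the $\Phi(Z_i)$, $i\le n$, are then iid $\mathrm N(\mu,\Sigma)$, the image of $\mathrm N(0,I)$ under that map. The squared Mahalanobis distance of $\Phi(Y_i)$ is $|T(Y_i)|^2$.

By (A.10), whp all $\Phi(Y_i)$ lie in $\mathrm{out}(\delta,\mu,\Sigma)$. So does $x_0$, if for each $N$ it is taken sufficiently far away. On the exceptional event, move the offending points into the outlier region. Thus, after a change on an event of probability $o(1)$, the test sample is a mixture of admissible samples. Any lower bound on the probability that a rule fails on the test sample therefore holds, up to $o(1)$, for some admissible sample.

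### Proof of Theorem 1

We have
$$\frac{\Gamma(n,k)}\Delta\sim\rho\,\frac{1+\varepsilon^{-1/2}}{1-\varepsilon}=\frac{\rho}{\sqrt\varepsilon-\varepsilon}.$$
For (a), take $\sigma=1$ and $j=j'=k$. Then (A.10) and the conditions of Lemma A.5 hold. Given $Z_{n+1},\dots,Z_{n'}$, the test sample is iid normal. A normalized rule therefore identifies nothing with probability at least $1-\alpha$.

For (b), suppose that $\mathrm{OR}^*$ identifies nothing. Then $m=n$ and $j=k$, and (A.4) gives $(1-o(1))\Delta\le(1+o(1))\Gamma(n,k)$. This is impossible for large $N$. ∎

### Proof of Theorem 2

Put $\ell_1=\log(1/\delta)$ and $\ell_2=2\log(1/\rho)\to\infty$. By (1), $\rho^2N/p=p^2/(4N\ell_1)\to\infty$. Thus eventually $\ell_2\le\log(N/p)\le\frac12\log N$, and so $\sqrt{\ell_1}-\sqrt{\ell_2}\ge\sqrt{\ell_1}/4$. It follows that $\kappa$ has exact order $\rho^2N$, that $p=o(\kappa)$ and $\kappa=o(N)$, and that
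$$\log(N/\kappa)=\ell_2+O(1),\qquad \frac{p^2}{\sqrt{n\kappa}}=2\sqrt p\,(\sqrt{\ell_1}-\sqrt{\ell_2})\ge\frac{\sqrt{p\ell_1}}2 . \tag{A.11}$$

(a) Put $j=\lfloor(1-\eta/2)\kappa\rfloor$, $j'=\min(j,k)$, $\tau=\eta/50$, and $\sigma^2=1+2(1-\tau)\sqrt{\ell_2/p}$. Since $\Gamma(n,j)\ge(1+\eta/4)p^2/\sqrt{n\kappa}$, (A.11) gives
$$(\sigma^2-1)p+\Gamma(n,j)\ge2\sqrt{p\ell_1}\,(1-\tau+\eta/16).$$
Thus (A.10) and the conditions of Lemma A.5 hold.

It remains to show that the $Y_i$ cannot be picked out from the $Z_i$. This step is of the kind used in lower bounds for sparse support recovery (cf. Butucea, Ndaoud, Stepanova, and Tsybakov 2018).

Let $\psi$ be the density of $P_1=\mathrm N(0,\sigma^2I)$ with respect to $\mathrm N(0,I)$. Under $P_1$, the variable $\log\psi$ has mean $p(\sigma^2-1-\log\sigma^2)/2\le(1-\tau)^2\ell_2$ and variance $p(\sigma^2-1)^2/2\le2\ell_2$. By Chebyshev's inequality, the set $Q=\{\psi\le e^{(1-\tau)\ell_2}\}$ satisfies $P_1(Q)\to1$.

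Mark each $Y_i$, $i\le j'$, that lies in $Q$. Independently mark each $Z_i$, $i\le n$, with probability $e^{-(1-\tau)\ell_2}\psi(Z_i)1_Q(Z_i)$. Given the marks, all marked points are iid with law $P_1(\cdot\mid Q)$. The number of marked $Z_i$ is binomial with mean
$$\omega=ne^{-(1-\tau)\ell_2}P_1(Q),$$
and $\omega/\kappa\to\infty$ by (A.11).

Now condition on the test sample, on $\Phi$, on the output of the rule, on the marked positions, and on the origin of every unmarked observation. The positions of the marked $Y_i$ then form a uniformly random subset, of given size, of the marked positions.

If $\mathrm{swamp}\le K\kappa$, the rule identifies at most $(K+1)\kappa$ marked positions. The latter event is determined by the conditioning. Hence the number $R$ of identified $Y_i$ satisfies
$$E\big[R\,1\{\mathrm{swamp}\le K\kappa\}\big]\le j'\Big\{P_1(Q^c)+P(\text{fewer than }\omega/2\text{ marks})+\frac{2(K+1)\kappa}\omega\Big\}=o(j').$$
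Since $\mathrm{mask}\ge j'-R$, Markov's inequality proves (a).

(b) Work on the event of Lemma A.3, and suppose that $j=\mathrm{mask}\ge\kappa$. We have $\Gamma(m,j)\le2p^2/m+p^2/\sqrt{mj}$ and $p^2/m=O(\rho\Delta)=o(\Delta)$. Thus (A.4) and (A.11) give
$$(1-o(1))\frac{p^2}{\sqrt{n\kappa}}\le\frac{p^2}{\sqrt{mj}},$$
that is, $mj\le(1+o(1))n\kappa$. As $m\ge c_0N$, this implies $j=O(\kappa)=o(N)$. Then $m\ge n-j-\log N\sim n$, and so $j\le(1+o(1))\kappa$. Finally, $j\le k$ always holds, and $\mathrm{swamp}\le j+\log N$, where $\log N=o(\kappa)$. ∎

### Proof of Corollary 1

The stated condition is equivalent to $\rho\to0$, so sufficiency follows from Theorem 2(b).

Suppose that $\rho$ stays away from zero along a subsequence. Suppose also that some rule makes at most $r_NN$ errors whp, uniformly, where $r_N\to0$. Along the subsequence choose $\delta'\le\delta$ such that the corresponding $\rho'$ tends to zero and $\rho'^2/\max(r_N,p/N)\to\infty$. Then (1) holds for $\delta'$, and samples admissible for $\delta'$ are admissible for $\delta$. Theorem 2(a) forces at least $c\rho'^2N$ errors, a contradiction. ∎

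### Proof of Theorem 3

Condition on the outliers. The matrix $V_0$ is then fixed for every set $J$ of outliers, and the regular observations remain iid.

For given $j\ge\log N$, there are at most $\min\{(N+1)^{3j},2^N\}$ pairs $(A,J)$ with $n-m\le2j$ and $m\ge c_0N$. Apply (A.2) to all of them, with $t=\min(5j\log N,3N)$, and sum over $j$. By Lemma A.3, whp the pair selected by $\mathrm{OR}^*$ has either $j<\log N$ or
$$\operatorname{tr}(MV_0)\ge u_m(p+\Delta)-C\|V_0\|_F\sqrt{t/N}.$$
In the second case, (2) and Lemmas A.2 and A.3 give $\|V_0\|_F\le C(\sqrt p+p/\sqrt j)$. The last term of the display is therefore at most
$$C\big(\sqrt p+p\sqrt{\log N/N}\big)=o(\Delta).$$
On the other hand,
$$\operatorname{tr}(MV_0)\le\operatorname{tr}F+C\sqrt p\le pu_m+2\sqrt{p\log(N/j)}+o(\Delta).$$
The terms $pu_m$ cancel. Since $u_m\to1$ and $\Delta\ge(2-o(1))\sqrt{p\log N}$, we obtain $\log(N/j)\ge(1-o(1))\log N$. Thus $j=N^{o(1)}$, and the bound $\mathrm{swamp}\le j+\log N$ completes the proof. ∎
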